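# How much can a normalizing flow gain? Born–Oppenheimer orders of spectral learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral learning computes vibrational states in a Hermite basis composed with a learned change of coordinates. This work quantifies the possible gain as the Born–Oppenheimer parameter $\lambda$ tends to zero. The targets are the states with at most $m\ge1$ quanta in a smooth single well in $d\ge2$ dimensions, with non-resonant frequencies and generic cubic force constants. The basis has total degree at most $N\ge m$, and $d,m,N$ are fixed.

In normal coordinates the error has order $\lambda^{\lfloor (N-m)/3\rfloor+1}$, and affine coordinates gain less than one further order. A smooth flow close to the identity attains $O(\lambda^{N-m+1})$. The main result is a matching lower bound for $N<2m$ that holds for every flow, even a merely measurable one. It can fail for $N\ge2m$. For every $N$ and almost all force constants, however, no flow attains an order above $(d+1)^{2/d}(N+d)+1$.

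## 1 Introduction

Vibrational spectra of molecules are commonly computed by diagonalizing the nuclear Hamiltonian in a basis of Hermite functions. In $d$ dimensions there are $\binom{N+d}{d}$ such functions of degree at most $N$, so each additional degree is expensive. How many degrees are needed depends on the coordinates.

Building on a proposal of Cranmer, Golkar and Pappadopulo [2], Saleh's thesis [1] develops *spectral learning*. Each basis function $f$ is replaced by $(f\circ h)|\det Dh|^{1/2}$, and the normalizing flow $h$ is trained to minimize the sum of the approximate energies. The thesis reports a gain of two orders of magnitude for H$_2$S. In Section 4.4 it poses the problem of quantifying the gain that flows make possible.

Later computations found larger gains [3], also in comparison with optimized linear coordinates [4], which are an established tool [5]. The closest theoretical work is [6]. It proves upper bounds for one function of one variable by matching the decay of that function to the basis. Linear scalings are analyzed in [7]. The known limitations are qualitative: a flow preserves the topology of nodal sets [8], and it cannot turn Hermite functions into Morse eigenfunctions [4]. I am not aware of an earlier sharp lower bound that holds for all flows.

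Such a bound must control an infinite-dimensional family of maps. It also cannot come from the ground state alone, which a transport map reproduces with a single basis function. The obstruction has to be that several states share one flow.

### This work

Three questions guide the analysis. First, *what do linear and nonlinear coordinates achieve?* Second, *can a more expressive flow achieve more?* Third, *what happens for large bases?*

I answer them for the states with at most $m$ quanta in a single non-resonant well, in the limit $\lambda\to0$ of small anharmonicity. The error $\delta_\lambda$ is the largest $L^2$ distance of a normalized target state from the trial space. Under an explicit generic condition on the cubic force constants (Assumption 2.2), the results are as follows.

| Coordinates | Range | Error | Theorem |
|---|---|---|---|
| normal | $N\ge m$ | $\delta_\lambda\asymp\lambda^{\lfloor (N-m)/3\rfloor+1}$ | 4.1 |
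| any affine map | $N\ge m$ | $\delta_\lambda\ge c\lambda^{(N-m)/3+1}$ | 4.1 |
| a constructed flow | $N\ge m$ | $\delta_\lambda\le C\lambda^{N-m+1}$ | 4.2 |
| **any flow** | $m\le N<2m$ | $\delta_\lambda\ge c\lambda^{N-m+1}$ | 5.1 |

Thus linear coordinates need three additional degrees for each order of accuracy. A flow needs one, and in the range $N<2m$ no architecture can improve on this. Section 6 shows that the range cannot be enlarged under the same hypotheses. It also gives a weaker lower bound for all $N$ and almost all force constants.

The upper bound combines classical ideas, namely WKB and Birkhoff-type normal forms at the bottom of a well [10, 11] and the Morse lemma. The lower bound is the main contribution. Its proof shows that a flow beating the bound would be close to a rational map that bends a certain complex line. On this line one target state would then have more zeros than a polynomial of degree $N$.

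## 2 Formal setting and notation

Fix integers $d\ge2$ and $N\ge m\ge1$, and set $b=N-m$. In dimensionless normal coordinates the Hamiltonian is

$$H_\lambda=-\frac12\sum_{i=1}^d\omega_i\partial_i^2+\lambda^{-2}V(\lambda x),\qquad \omega_i>0 .$$

Physically, $\lambda$ is the fourth root of the ratio of electronic to nuclear mass.

**Assumption 2.1 (Non-resonant well).** The potential $V$ is smooth, positive on $\mathbb R^d\setminus\{0\}$, bounded away from zero at infinity, and at most $Ce^{C|x|}$. Its Taylor series at zero is $\frac12\sum\omega_ix_i^2+V_3+V_4+\cdots$, with $V_j$ homogeneous of degree $j$. For multi-indices $\alpha,\beta$,

$$\omega\cdot\alpha\ne\omega\cdot\beta\qquad\text{whenever } |\alpha|\le m<|\beta|. \tag{2.1}$$

This assumption is in force throughout. Condition (2.1) holds for almost all frequencies, and also for equal ones. By adding a common multi-index, it extends to all pairs with $|\alpha|\le m$ and $|\beta|>|\alpha|$.

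I use the harmonic approximation theorem [9]. For each $k$ and small $\lambda$, the operator $H_\lambda$ has at least $k$ eigenvalues below its essential spectrum. The $k$th eigenvalue $E_k$ converges to the $k$th smallest of the numbers $e_\alpha=\omega\cdot\alpha+\frac12\sum\omega_i$, counted with multiplicity.

Let $\Pi$ be the spectral projection for the $K=\binom{m+d}{d}$ eigenvalues whose limits have $|\alpha|\le m$. By (2.1), the rest of the spectrum stays a fixed distance from these limits.

**Definition 2.1 (Flows and error).** A *flow* is a bi-measurable bijection $h$ of $\mathbb R^d$ such that $h$ and $h^{-1}$ preserve null sets. It induces the unitary operator $U_hf=(f\circ h)J_h^{1/2}$, where the Radon–Nikodym factor $J_h$ equals $|\det Dh|$ for a diffeomorphism. Note that $U_gU_h=U_{h\circ g}$.

Let $\mathcal P_n$ denote the polynomials of degree at most $n$, let $\gamma=e^{-|x|^2/2}$, and let $\mathcal H_N=\gamma\mathcal P_N$. Set

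$$\delta_\lambda(h)=\max\{\operatorname{dist}_{L^2}(\psi,U_h\mathcal H_N):\ \psi\in\operatorname{ran}\Pi,\ \|\psi\|_{L^2}=1\}.$$

This class contains all invertible residual networks. Flows may depend on $\lambda$ in any way.

Write $V_3=\sum v_{ijk}x_ix_jx_k$ and define the cubic form

$$\Gamma(x)=\sum\frac{4\omega_i\omega_j\omega_k\,v_{ijk}\,x_ix_jx_k}{(\omega_i+\omega_j+\omega_k)(\omega_i+\omega_j-\omega_k)(\omega_i-\omega_j+\omega_k)(-\omega_i+\omega_j+\omega_k)} .$$

**Assumption 2.2 (Generic cubic term).** The polynomial $|x|^2$ does not divide $\Gamma$.

This excludes a subspace of dimension $d$ from the $\binom{d+2}{3}$-dimensional space of cubic terms. It is imposed only where stated.

**Example 2.1.** For identical Morse oscillators, $V=\frac12\sum(1-e^{-x_i})^2$, one has $\Gamma=-\frac23\sum x_i^3$. Both assumptions hold for every $d\ge2$ and every $m$.

Below, $[f]_j$ is the homogeneous Taylor part of $f$ of degree $j$. For polynomials, whose degrees are always bounded, norms and limits refer to the coefficients. Estimates hold for small $\lambda$. Constants may depend on $d,m,N,V$ and the order of an expansion, but never on $\lambda$ or the flow.

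## 3 A normal form for the target states

A formal series $\sum\lambda^jf_j$ with polynomial coefficients has *weight $n$* if $\deg f_j\le n+j$ for all $j$. A *formal map* is a vector-valued series $k=x+\sum_{j\ge1}\lambda^jk_j$ of weight 1. Formal maps form a group, and composition with one preserves weights.

The operator $U_k$ acts formally on series $f=\gamma\sum\lambda^jf_j$. Denote by $f^M$ the function obtained by truncating this sum after $\lambda^M$.

**Lemma 3.1 (From series to functions).** *Fix $M\ge0$.*

*(i) For each formal map $k$ there are diffeomorphisms $k_\lambda$ with $k_\lambda-\mathrm{id}\in C_c^\infty$ and $\operatorname{Lip}(k_\lambda-\mathrm{id})=O(\lambda^{3/4})$ that have the following property. For each series $f$ as above, $U_{k_\lambda}f^M-(U_kf)^M$ and its gradient are bounded by $C\lambda^{M+1}e^{-|x|^2/4}$.*

*(ii) Let $S=\frac12|x|^2+O(\lambda)$ have weight 2, and let $u$ be a series with polynomial coefficients. Truncate both after $\lambda^M$. Then $\mathbf 1_{\{|x|\le\lambda^{-1/4}\}}e^{-S}u=(e^{-S}u)^M+O(\lambda^{M+1})$ in $L^2$.*

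**Proposition 3.2 (Normal form).** *There are a formal map $z$, series $\sigma=\frac12|x|^2+\sum_{j\ge1}\lambda^j\sigma_j$ and $S=\frac12|x|^2+\sum_{j\ge1}\lambda^jS_j$ of weight 2, and an operator $\mathcal B=1+\sum_{j\ge3}\lambda^jB_j$ such that*

$$\psi_P:=e^{-\sigma}\,(\mathcal BP)\circ z=U_z(e^{-S}\mathcal BP),\qquad P\in\mathcal P_m,$$

*and the following hold.*

*(i) Each $B_j$ is a linear combination of operators $x^\beta\partial^\alpha$ with $2\le|\alpha|\le j-1$ and $1\le|\beta|-|\alpha|\le j-2$. In particular, $\mathcal B1=1$ and $\mathcal Bx_i=x_i$.*

*(ii) Each $S_j$ depends polynomially on $V_3,\dots,V_{j+2}$. Its top part $[S_j]_{j+2}$ is an invertible linear function of $V_{j+2}$ plus a function of $V_3,\dots,V_{j+1}$. Moreover, $[S_1]_3=\Gamma$, and $[\sigma_1]_3\neq0$ if $V_3\ne0$.*

*(iii) For each $M$, both $(1-\Pi)\psi_P^M$ and $H_\lambda(1-\Pi)\psi_P^M$ are $O(\lambda^{M+1}\|P\|)$ in $L^2$.*

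The proofs of both statements are given in the supplementary material.

Since $\psi_P^M\to\gamma P$, the map $P\mapsto\Pi\psi_P^M$ is an isomorphism from $\mathcal P_m$ to $\operatorname{ran}\Pi$. It and its inverse are uniformly bounded. Hence, uniformly in $h$,

$$\delta_\lambda(h)+\lambda^{M+1}\asymp\max_{\|P\|=1}\operatorname{dist}(\psi_P^M,U_h\mathcal H_N)+\lambda^{M+1}. \tag{3.1}$$

## 4 From linear to nonlinear coordinates

**Theorem 4.1 (Linear coordinates).** *If $V_3\ne0$, then $\delta_\lambda(\mathrm{id})\asymp\lambda^{\lfloor b/3\rfloor+1}$. Moreover, $\delta_\lambda(h)\ge c\lambda^{b/3+1}$ for all affine flows $h$.*

*Proof.* The series $u_P=(\mathcal BP)\circ z$ has weight $m$ and leading term $P$. Thus the coefficient of $\lambda^j$ in $\psi_P/\gamma$ has degree at most $m+3j$, and its part of that degree is $(-[\sigma_1]_3)^j[P]_m/j!$. The first claim follows from (3.1).

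Suppose that affine flows satisfy $\delta_\lambda(h)=o(\lambda^{b/3+1})$ along a sequence $\lambda\to0$, and put $g=h^{-1}$. A subsequence of $U_g\gamma$ converges in $L^2$ to an element of $\mathcal H_N$. An $L^1$ limit of Gaussian densities is Gaussian, and the means and covariances converge. The limit of $U_g\gamma$ is therefore $\gamma$. Orthogonal maps preserve $\mathcal H_N$, so we may assume $g\to\mathrm{id}$.

Truncate $\sigma$ and $u_P$ at $M=b+3$. Set

$$F=\tfrac12|y|^2-\sigma(g(y))+\sigma(g(0)),\qquad \rho=\max\{\|[F]_1\|,\|[F]_2\|^{1/2},\lambda^{1/3}\}\to0 .$$

Here $[F]_3=-\lambda[\sigma_1]_3+o(\lambda)$, and $[F]_k=O(\lambda^{k-2})=o(\rho^k)$ for $k\ge4$. Along a subsequence, $F(t/\rho)$ thus converges to a nonconstant polynomial $F_\infty$ of degree at most 3.

Choose $P$ with $P\circ g=y_1^m$. On the set $|g(y)|\le\lambda^{-1/4}$ one has $|F|\le o(1)(1+|y|^2)$. Lemma 3.1(ii) and Taylor's formula give

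$$U_g\psi_P^M=c_\lambda\gamma Q+O(\rho^{b+4}),\qquad Q=(u_P\circ g)\sum_{k\le b+3}F^k/k!,\qquad c_\lambda\to1 .$$

The coefficients of $Q$ above degree $N$ are therefore $o(\rho^{b+3})$. On the other hand, $\rho^mQ(t/\rho)\to t_1^m\sum_{k\le b+3}F_\infty^k/k!$. Hence $[e^{F_\infty}]_i=0$ for $i=b+1,b+2,b+3$. The recurrence

$$i[e^{F_\infty}]_i=\sum_{k=1}^3k[F_\infty]_k[e^{F_\infty}]_{i-k}$$

then makes $e^{F_\infty}$ a polynomial, a contradiction. ∎

The factor three comes from the cubic term in the exponent of the ground state. All target states share this exponent, so one flow can remove it.

**Theorem 4.2 (Nonlinear coordinates).** *There are diffeomorphisms $h_\lambda$ with $h_\lambda-\mathrm{id}\in C_c^\infty$ and $\operatorname{Lip}(h_\lambda-\mathrm{id})\to0$ such that $\delta_\lambda(h_\lambda)\le C\lambda^{N-m+1}$.*

*Proof.* We seek a formal map $g$ and a scalar series $c(\lambda)$ with

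$$S\circ g-\tfrac12\log\det Dg=\tfrac12|y|^2+c(\lambda). \tag{4.1}$$

At order $\lambda^j$, this requires $y\cdot g_j-\frac12\operatorname{div}g_j$ to equal a known polynomial of degree at most $j+2$, up to a constant. The operator $y\cdot\nabla-\frac12\Delta$ is invertible on $\mathcal P_{j+2}$ modulo constants. Hence there is a solution $g_j=\nabla\varphi_j$ with $\varphi_j\in\mathcal P_{j+2}$.

With $h=g^{-1}\circ z$, one obtains

$$\psi_P=U_h(\gamma f_P),\qquad f_P=e^{-c(\lambda)}(\mathcal BP)\circ g. \tag{4.2}$$

The series $f_P$ has weight $m$, so $(\gamma f_P)^b\in\mathcal H_N$. Apply Lemma 3.1(i) and (3.1) with $M=b$. ∎

**Remark 4.1. [On transferability]** The formal map $h$ does not depend on $N$. This is consistent with the observation in [3, 4] that learned coordinates remain effective in larger bases.

## 5 A lower bound for all flows

**Theorem 5.1 (Optimal order).** *Let Assumptions 2.1 and 2.2 hold, and let $m\le N<2m$. There are $c,\lambda_0>0$ such that*

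$$\delta_\lambda(h)\ge c\,\lambda^{N-m+1}\qquad\text{for every flow } h \text{ and every } 0<\lambda<\lambda_0 .$$

*Consequently, $\inf_h\delta_\lambda(h)\asymp\lambda^{N-m+1}$.*

The proof occupies Sections 5.1–5.3. It uses the following elementary fact twice.

**(R)** If $u$ and $W\ne0$ are rational functions of one variable with $u'=W'/W$, then both are constant. Indeed, $u'$ has no residues, so $W$ has neither zeros nor poles.

### 5.1 Replacing the flow by a rational map

Fix $M$, truncate $S$ and $\mathcal B$ after $\lambda^M$, and put $\phi_P=\mathbf 1_{\{|x|\le\lambda^{-1/4}\}}e^{-S}\mathcal BP$. By Lemma 3.1, $\psi_P^M=U_{z_\lambda}\phi_P+O(\lambda^{M+1})$.

Given a flow $h$, set $g=z_\lambda\circ h^{-1}$. Let $\gamma p_P$ be the orthogonal projection of $U_g\phi_P$ onto $\mathcal H_N$. Then $\|p_P\|\le C\|P\|$, and (3.1) gives

$$\|U_g\phi_P-\gamma p_P\|_{L^2}\le C\varepsilon\|P\|,\qquad\varepsilon:=\delta_\lambda(h)+\lambda^{M+1}. \tag{5.1}$$

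Define

$$w=p_1,\qquad q=(p_{x_1},\dots,p_{x_d}),\qquad r=q/w .$$

For $f\in C^1$ supported in a fixed ball, it holds that

$$\int f(r)\,w^2\gamma^2\,dy=\int fe^{-2S}\,dx+O(\varepsilon\|f\|_{C^1}). \tag{5.2}$$

To see this, let $\Theta(\xi_0,\xi')=\xi_0^2f(\xi'/\xi_0)$, extended by zero at $\xi_0=0$. It is homogeneous of degree two and satisfies $|\nabla\Theta(\xi)|\le C\|f\|_{C^1}|\xi|$. The functional $\Phi\mapsto\int\Theta(\Phi)$ is therefore invariant under $U_g$, and it is $C\|f\|_{C^1}$-Lipschitz on bounded sets of $L^2$. Apply it to $(\phi_1,\phi_{x_1},\dots,\phi_{x_d})$. The same invariance is used in shape analysis [12].

So far $N$ was arbitrary. For the rest of the proof, take $M=b+1$ and suppose that Theorem 5.1 fails. Then there are flows along a sequence $\lambda\to0$ with

$$\varepsilon=o(\lambda^{b+1}). \tag{5.3}$$

We pass to subsequences freely.

**Lemma 5.2 (Rigidity of the limit).** *After an orthogonal change of the variable $y$, one has $w\to1$ and $q\to y$.*

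*Proof.* We may assume $p_P\to p_P^0$ for all $P$. By (5.1), $w^0$ is nonnegative and nonzero.

If $P_1P_2=P_3P_4$, then $\phi_{P_1}\phi_{P_2}-\phi_{P_3}\phi_{P_4}\to0$ in $L^1$. Applying $U_g$ to every factor leaves this $L^1$ norm unchanged. Hence $p^0_{P_1}p^0_{P_2}=p^0_{P_3}p^0_{P_4}$. With $r^0=q^0/w^0$, induction gives

$$w^0(r_i^0)^m=p^0_{x_i^m}\in\mathcal P_N .$$

Write $r_i^0=a_i/a_0$, where the polynomials $a_0,\dots,a_d$ have no common factor. Then $a_0^m$ divides every $w^0a_i^m$, so it divides $w^0$. It follows that $m\deg a_i\le N<2m$ for $0\le i\le d$. Thus all $a_i$ are affine.

By (5.2), $r^0$ pushes $(w^0\gamma)^2dy$ forward to $\gamma^2dx$. Its image lies in no hyperplane, so $a_0,\dots,a_d$ are linearly independent. Thus $r^0$ is an invertible projective map, and

$$(w^0)^2e^{-|y|^2}=e^{-|r^0|^2}|\det Dr^0| .$$

Square this identity and apply (R) on lines. It follows that $|r^0|^2-|y|^2$ is constant. Hence $r^0$ has no poles and is affine, and therefore orthogonal. Then $w^0=1$. ∎

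In particular, $r\to\mathrm{id}$ uniformly on bounded subsets of $\mathbb C^d$. There is a real point $y_0\to0$ with $r(y_0)=0$. From now on, Taylor parts of functions of $y$ are taken at $y_0$. For $s\ge1$ define

$$\rho_s=\max_{1\le j\le s}\big(\|[w]_j\|+\|[r]_{j+1}\|\big)^{1/j}\to0 .$$

**Lemma 5.3 (Two approximate identities).** *Uniformly on bounded subsets of $\mathbb C^d$, and for every fixed $n$,*

$$w\,(\mathcal BP)(r)=p_P+O(\varepsilon\|P\|), \tag{5.4}$$

$$F:=\log w-\tfrac12|y|^2+S(r)-\tfrac12\log\det Dr=O(\varepsilon+\rho_N^n). \tag{5.5}$$

*Here $|y|^2$ denotes the polynomial $y\cdot y$.*

*Proof.* By (5.1) and Chebyshev's inequality, there is a set filling half the real unit ball on which $|U_g\phi_P-\gamma p_P|\le C\varepsilon$ for all monomials $P\in\mathcal P_m$. On this set $U_g\phi_1\ge c$. Moreover, $U_g\phi_P=(U_g\phi_1)\,(\mathcal BP)(g)$. Taking $P=x_i$ gives $g=r+O(\varepsilon)$, so (5.4) holds on this set.

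Multiplication by $w^{m+M}$ turns the error into a polynomial of bounded degree. By the Remez inequality [13], the coefficients of such a polynomial are at most a constant times its supremum on any set filling half the unit ball. Since $w\to1$, this proves (5.4).

For (5.5), note that $[w]_j=O(\rho_N)$ for $j\ge1$, and $[q]_j=[wr]_j=O(\rho_N)$ for $j\ge2$. Hence

$$r(y)=y+o(1+|y|)\qquad\text{uniformly for real } |y|\le\rho_N^{-1/(2N)}.$$

The mass of $w^2\gamma^2$ outside this ball is $O(\rho_N^n)$. If $\rho_N=0$, the ball is all of $\mathbb R^d$.

Fix a smooth $\chi\ge0$, $\chi\not\equiv0$, supported in the unit ball. The map $r$ is a diffeomorphism on $\{|y|<2\}$. Define $f$ by $f\circ r=\chi F$ there, and by zero elsewhere. Then $f(r(y))=0$ for $2\le|y|\le\rho_N^{-1/(2N)}$. Changing variables in (5.2) and using $F\to0$, one obtains

$$c\int\chi F^2\le\int\chi F(1-e^{-2F})w^2\gamma^2\le C(\varepsilon+\rho_N^n)\|F\|_{C^1(|y|\le1)} .$$

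For a fixed large $k$, the function $w^k\det Dr$ is a polynomial tending to 1, and $\mathcal N=w^k(\det Dr)\nabla F$ is a polynomial vector of bounded degree. Set $\kappa=|F(0)|+\|\mathcal N\|$. Then $F=O(\kappa)$ on bounded complex sets.

Also $\int\chi F^2\ge c\kappa^2$. Otherwise a subsequence of $F/\kappa$ would converge to a nonzero polynomial that vanishes on an open set. Therefore $\kappa=O(\varepsilon+\rho_N^n)$. ∎

### 5.2 The amplitude cannot absorb the anharmonicity

The term $\lambda\Gamma$ in (5.5) has to be cancelled, either by the quadratic part of $r$ or by the logarithmic terms. The next lemma excludes the second possibility.

**Lemma 5.4.** *Let $s\ge3b+3$ and $\rho=\rho_s$. There is no subsequence along which $\lambda=O(\rho^3)$ and, for some fixed $n$, $\varepsilon+\rho_N^n=o(\rho^s)$.*

*Proof.* Suppose there is one, and rescale:

$$W(t)=w(y_0+t/\rho),\qquad R(t)=\rho\,r(y_0+t/\rho),\qquad G=\frac{|R|^2-|t|^2}{2\rho^2}.$$

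We may assume that $\lambda\rho^{-3}\to\theta$, and that $[W]_j$ and $[R]_{j+1}$ converge for $0\le j\le s$. Summing the limits gives polynomials $W_\infty=1+\cdots$ and $R_\infty=t+\cdots$. By the definition of $\rho$,

$$(W_\infty,R_\infty)\ne(1,t). \tag{5.6}$$

*Step 1: the rescaled identities.* If $P$ is a fixed homogeneous polynomial of degree $k\le m$, then

$$[W\,P(R)]_{k+i}=O(\rho^6+\varepsilon\rho^{-i})=o(1)\qquad\text{for } N-k<i\le s. \tag{5.7}$$

Indeed, multiply (5.4) by $\rho^k$ and use Cauchy's estimates. The polynomial $p_P$ has no term of degree $k+i$. By Proposition 3.2(i), $B_jP$ consists of monomials $x^\beta$ with $k<|\beta|<k+j$. Each contributes $\lambda^j\rho^{k-|\beta|}[WR^\beta]_{k+i}$. The bracket is bounded because $R(0)=0$, and the prefactor is $O(\rho^{2j})=O(\rho^6)$.

Next, rescale (5.5). Its Taylor parts of degrees $2,\dots,s$ tend to zero. In these degrees, $\lambda^jS_j(R/\rho)=O(\rho^{2j-2})$ for $j\ge2$, while $\lambda S_1(R/\rho)\to\theta\Gamma(R_\infty)$. It follows that the Taylor polynomial of $G$ of degree $s$ converges to some $G_\infty$, and

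$$\big[G_\infty+\log W_\infty+\theta\Gamma(R_\infty)-\tfrac12\log\det DR_\infty\big]_i=0,\qquad2\le i\le s. \tag{5.8}$$

In particular, $|R_\infty|^2-|t|^2$ has no terms of degree at most $s$.

*Step 2: $R_\infty=t$.* Otherwise let $Y=[R_\infty]_{j+1}$, with $1\le j\le s$, be the lowest nonzero part of $R_\infty-t$.

If $j\ge b+2$, apply (5.7) with $i=j$ to $P=x_l^k$, for $k=m-1$ and $k=m$. This gives $[W_\infty]_j\,t_l+kY_l=0$ for both values of $k$. Hence $Y_l=0$ for every $l$, a contradiction.

If $j\le b+1$, then $j+2\le s$, so $t\cdot Y(t)=0$. Choose a real $v$ with $Y(v)\ne0$ and put $k=\lceil(b+1)/j\rceil$. Since $N<2m$, we have $k\le b+1\le m$. Let

$$P(x)=(Y(v)\cdot x)^k(v\cdot x)^{m-k}.$$

On the line $t=\tau v$, the function $W_\infty P(R_\infty)$ vanishes to order exactly $m+jk$. As $b<jk\le2b+1\le s$, this contradicts (5.7).

*Step 3: $W_\infty=1$.* By Step 2 and (5.7) with $P=x_1^m$, we have $\deg W_\infty\le b$. By (5.6), $W_\infty$ is nonconstant. Hence $b\ge1$ and $m\ge2$.

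With $R_1$ the first component of $R$, consider

$$2\rho^2\,WGR_1^{m-2}=W|R|^2R_1^{m-2}-|t|^2\,WR_1^{m-2}.$$

Let $b+5\le i\le s$. By (5.7), the parts of degree $m-2+i$ of both terms on the right are $O(\rho^6+\varepsilon\rho^{2-i})=o(\rho^2)$. Thus $[W_\infty G_\infty]_i=0$ for these $i$. Together with (5.8), this gives

$$W_\infty\log W_\infty=Q+O(|t|^{s+1}),\qquad\deg Q\le b+4 .$$

Restrict to a line through zero on which $W_\infty$ is nonconstant. On that line,

$$W_\infty^2\,(\log W_\infty-Q/W_\infty)'=W_\infty W_\infty'-Q'W_\infty+QW_\infty'$$

is a polynomial of degree at most $2b+3$. It vanishes to order at least $s>2b+3$, so it is zero. This contradicts (R). ∎

We apply the lemma twice. First take $s=\max\{N,3b+3\}$ and $n=s+1$. A subsequence with $\rho_s\ge\lambda^{1/(2s)}$ would satisfy both conditions of the lemma. Hence eventually $\rho_N\le\rho_s<\lambda^{1/(2s)}$. For a large fixed $n$ we then have $\rho_N^n\le\lambda^{b+2}\le\varepsilon$.

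Now take $s=3b+3$ and this $n$. By (5.3), a subsequence with $\rho_s^3\ge c\lambda$ would again satisfy both conditions. Since $\rho_3\le\rho_s$, we conclude that

$$\rho_3^3=o(\lambda),\qquad F=O(\varepsilon)=o(\lambda). \tag{5.9}$$

### 5.3 A line with too many zeros

*Proof of Theorem 5.1.* Let $A=Dr(y_0)$, so that $A\to I$. The cubic parts of $\log w$ and $\log\det Dr$ are $O(\rho_3^3)$. By (5.9), the cubic part of (5.5) therefore reads

$$Au\cdot[r]_2(u)=-\lambda\Gamma(u)+o(\lambda). \tag{5.10}$$

The polynomial $x\cdot x$ is square-free because $d\ge2$. By Assumption 2.2 and the Nullstellensatz, there is $v\in\mathbb C^d$ with

$$v\cdot v=0,\qquad v\cdot\bar v=1,\qquad\Gamma(v)\ne0 .$$

Consider the complex line $y(\tau)=y_0+\tau A^{-1}v$, and put

$$\xi(\tau)=v\cdot r(y(\tau)),\qquad\eta(\tau)=\bar v\cdot r(y(\tau)).$$

Then $\eta(0)=0$, and $\eta(\tau)=\tau+o(1)$ on the closed unit disc. Since $v\cdot v=0$, the function $\xi$ has a double zero at $0$. By (5.10), its coefficient of $\tau^2$ is $-\lambda\Gamma(v)+o(\lambda)$. Cauchy's estimate gives

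$$\mu:=\max_{|\tau|=1}|\xi(\tau)|\ge c\lambda .$$

Set $k=b+1\le m$ and $P(x)=(v\cdot x)^k(\bar v\cdot x)^{m-k}$. On the line, $wP(r)$ equals

$$f(\tau)=w(y(\tau))\,\xi(\tau)^k\eta(\tau)^{m-k}.$$

This function vanishes at zero to order $m+k=N+1$. Its maximum on the unit circle is $(1+o(1))\mu^k$.

For $3\le j\le M=k$, the operator $B_j$ has order at most $j-1$. Hence $B_jP$ is divisible by $(v\cdot x)^{k-j+1}$, and on the disc

$$\lambda^j(B_jP)(r)=O(\lambda^j\mu^{k-j+1})=O(\lambda\mu^k).$$

Identity (5.4) extends to complex $P$ by linearity. It yields a polynomial $p(\tau)$ of degree at most $N$ with $f-p=O(\varepsilon+\lambda\mu^k)$ on the disc.

The Taylor polynomial of $f-p$ of degree $N$ is $-p$. By Cauchy's estimates, $p=O(\varepsilon+\lambda\mu^k)$, and so $f$ obeys the same bound. Thus $\mu^k\le C(\varepsilon+\lambda\mu^k)$. This gives $\lambda^{b+1}\le C\varepsilon$ and contradicts (5.3).

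The matching upper bound is Theorem 4.2. ∎

### 5.4 The training loss

The loss used in [1] is the sum of the approximate energies. Define its excess by

$$\mathcal L_\lambda(h)=\inf\sum_{k=1}^K\langle u_k,H_\lambda u_k\rangle-\sum_{k=1}^KE_k .$$

The infimum runs over orthonormal $u_1,\dots,u_K\in U_h\mathcal H_N$, and the quadratic form is $+\infty$ outside its domain.

**Corollary 5.5 (Optimal loss).** *In the setting of Theorem 5.1, suppose that $m\max\omega_i<(m+1)\min\omega_i$, so that the targets are the lowest $K$ states. Then*

$$\inf_h\mathcal L_\lambda(h)\asymp\lambda^{2(N-m)+2},\qquad\mathcal L_\lambda(\mathrm{id})\asymp\lambda^{2\lfloor(N-m)/3\rfloor+2}.$$

*Proof.* Let $\varphi_k$ be orthonormal eigenfunctions for $E_k$, and let $\tilde\Pi$ project onto the span of the $u_k$. Take the trace over this span in the inequality

$$H_\lambda\ge E_{K+1}-\sum_{k\le K}(E_{K+1}-E_k)\langle\varphi_k,\cdot\rangle\varphi_k .$$

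This bounds the excess from below by

$$\sum_{k\le K}(E_{K+1}-E_k)\|(1-\tilde\Pi)\varphi_k\|_{L^2}^2\ge c\,\delta_\lambda(h)^2 .$$

The lower bounds follow from Theorems 5.1 and 4.1.

For the upper bounds, take the trial functions $U_{h_\lambda}(\gamma f_P)^M$ with $M=b$, respectively $\psi_P^M$ with $M=\lfloor b/3\rfloor$. By Lemma 3.1(i) and Proposition 3.2(iii), their components in $\ker\Pi$ are $O(\lambda^{M+1})$ in the form norm. This persists after orthonormalization. Since $H_\lambda\ge0$, their components in $\operatorname{ran}\Pi$ contribute at most $\operatorname{tr}(H_\lambda\Pi)$. The excess is therefore $O(\lambda^{2M+2})$. ∎

## 6 Larger bases

Neither the cubic condition nor the restriction on $N$ can be removed from Theorem 5.1.

**Proposition 6.1 (Sharpness of the hypotheses).**

*(i) If $N=m$ and $|x|^2$ divides $\Gamma$, then $\inf_h\delta_\lambda(h)=O(\lambda^2)$.*

*(ii) If $N\ge2m$, then for any $\omega$ satisfying (2.1) and any $V_3$ there is a well with these data such that $\inf_h\delta_\lambda(h)=O(\lambda^{N-m+2})$.*

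*Proof.* (i) Write $\Gamma=|x|^2\ell(x)$. Take $g=y+\lambda g_1$ with $g_1=-\ell(y)y+\nabla\varphi$ and $\varphi\in\mathcal P_2$. As in (4.1), one can choose $\varphi$ so that

$$S_1+y\cdot g_1-\tfrac12\operatorname{div}g_1=-m\ell+c_1$$

for a constant $c_1$. The coefficient of $\lambda$ in $U_g(e^{-S}\mathcal BP)/\gamma$ is then $g_1\cdot\nabla P+(m\ell-c_1)P$. Its part of degree $m+1$ vanishes by Euler's identity. Conclude as in Theorem 4.2, with $M=1$.

(ii) Put $X=-\nabla\Gamma/3$, so that $y\cdot X=-\Gamma$, and let $S^{\rm top}=\frac12|x|^2+\sum\lambda^j[S_j]_{j+2}$. By Proposition 3.2(ii), one can choose $V_4,\dots,V_{b+3}$ successively so that

$$S^{\rm top}(y+\lambda X(y))=\tfrac12|y|^2+O(\lambda^{b+2}).$$

Cutting off the anharmonic terms outside a small ball produces a well with these Taylor coefficients.

The top-degree parts of (4.1) are now solved by $[g_1]_2=X$ and $[g_j]_{j+1}=0$ for $2\le j\le b+1$. The remaining parts are solved by gradients of polynomials of degree at most $j+1$.

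In (4.2), the coefficient of $\lambda^{b+1}$ in $f_P$ has degree at most $N+1$. By Proposition 3.2(i), its part of that degree is the coefficient of $\lambda^{b+1}$ in $[P]_m(y+\lambda X)$. This vanishes because $b+1>m$. Hence $(\gamma f_P)^{b+1}\in\mathcal H_N$, and we conclude with $M=b+1$. ∎

The wells in (ii) are specially tuned. For typical wells the further gain is limited. The proof is an entropy argument in the tradition of [14], applied after (5.2) has eliminated the flow.

**Theorem 6.2 (All basis sizes).** *Fix $\omega$ satisfying (2.1) and any $N\ge m$. Set*

$$J=\big\lceil(d+1)^{2/d}(N+d)\big\rceil-d+2 .$$

*For Lebesgue-almost every $\mathbf V=(V_3,\dots,V_{J+1})$, no well with these Taylor coefficients satisfies $\inf_h\delta_\lambda(h)=O(\lambda^J)$.*

*Proof.* Take $M=J-1$, so that the truncated series $S$ depends only on $\mathbf V$ and $\lambda$. For $a\in\mathbb N$, let $Z_{a,\lambda}$ be the set of all $\mathbf V$ with $\|\mathbf V\|\le a$ for which some $(w,q)\in\mathcal P_N^{d+1}$ of norm at most $a$ satisfies

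$$\Big|\int f(q/w)\,w^2\gamma^2-\int fe^{-2S}\Big|\le a\lambda^J\|f\|_{C^1}$$

for all $f\in C^1$ supported in the unit ball. By (5.2), the coefficients of a well with $\inf_h\delta_\lambda(h)=O(\lambda^J)$ lie in $Z_{a,\lambda}$ for some $a$ and all small $\lambda$. It therefore suffices to show that the outer measure of $Z_{a,\lambda}$ tends to zero.

Put $\nu=(d+1)\binom{N+d}{d}$. Cover the admissible pairs $(w,q)$ by $O(\lambda^{-J\nu})$ cells of diameter $\lambda^J$. If $\mathbf V$ and $\mathbf V'$ use the same cell, the Lipschitz bound following (5.2) gives

$$\int f\,(e^{-2S}-e^{-2S'})=O(\lambda^J\|f\|_{C^1}).$$

The choice $f=\chi\,(S'-S)$, with $\chi$ as in Lemma 5.3, yields $\|S-S'\|=O(\lambda^J)$.

By Proposition 3.2(ii), the polynomial map $\mathbf V\mapsto(\lambda^{-j}[S]_{j+2})_{j=1}^{J-1}$ converges as $\lambda\to0$ to a triangular polynomial automorphism. It is therefore uniformly bi-Lipschitz on $\|\mathbf V\|\le a$. Within one cell, its $j$th component varies by $O(\lambda^{J-j})$. The coefficients using that cell thus form a set of outer measure $O(\lambda^\Sigma)$, where

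$$\Sigma=\sum_{j=1}^{J-1}(J-j)\binom{j+d+1}{d-1}\ge\sum_{j=1}^{J-1}(J-j)\binom{j+d-2}{d-1}=\frac{J+d-1}{d+1}\binom{J+d-2}{d}.$$

By the choice of $J$,

$$\binom{J+d-2}{d}\ge\Big(\frac{J+d-2}{N+d}\Big)^d\binom{N+d}{d}\ge(d+1)\nu .$$

Hence $\Sigma\ge(J+d-1)\nu>J\nu$, and the total measure $O(\lambda^{\Sigma-J\nu})$ tends to zero. ∎

## 7 Summary and outlook

For a non-resonant well with generic cubic term and $m\le N<2m$, the best order attainable by spectral learning is exactly $N-m+1$. Affine coordinates attain at most $(N-m)/3+1$. A smooth residual map close to the identity is already optimal. In this regime, removing the bi-Lipschitz restriction discussed in [1, Remark 4.3] can improve only the constant.

For larger $N$ and almost all force constants, the best order lies between $N-m+1$ and $J$. As $N\to\infty$, the ratio of these bounds tends to $(d+1)^{2/d}$, which is close to one in high dimensions. The exact order for typical wells with $N\ge2m$ remains open.

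All results concern the limit $\lambda\to0$ at fixed basis size, and the constants are not uniform in $d,m,N$. The weighted polyad truncation and the curvilinear kinetic operator used for H$_2$S in [1] are not covered. I have also not bounded the size of a network that represents the optimal flow.

## Supplementary material

*Proof of Lemma 3.1.* Take $\chi\in C_c^\infty$ equal to 1 on the unit ball, and set

$$k_\lambda(x)=x+\chi(\lambda^{1/4}x)\sum_{j=1}^M\lambda^jk_j(x).$$

Since $\deg k_j\le j+1$, we have $Dk_\lambda=I+O(\lambda^{3/4})$, so $k_\lambda$ is a diffeomorphism. Its second derivatives are bounded, and $|k_\lambda(x)|^2=|x|^2+o(1)$ uniformly.

On $|x|\le\lambda^{-1/4}$ the cutoff equals 1. Apply Taylor's formula in $\lambda$ to the expression without the cutoff. The preceding bounds hold for all intermediate values of the parameter. The remainder and its gradient are therefore at most $\lambda^{M+1}\gamma$ times a fixed power of $C(1+|x|)$.

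On $|x|>\lambda^{-1/4}$, both terms and their gradients are bounded by a polynomial times $\gamma$, hence by $C\lambda^{M+1}e^{-|x|^2/4}$. This proves (i).

Part (ii) follows in the same way, because $S-\frac12|x|^2=o(1)$ on $|x|\le\lambda^{-1/4}$. ∎

*Proof of Proposition 3.2.* Let $H$ be the formal expansion of $H_\lambda$, and let $L_0=\sum\omega_i(x_i\partial_i-\frac12\partial_i^2)$. The eigenfunctions of $L_0$ are the Hermite polynomials $P_\alpha$, with eigenvalues $\omega\cdot\alpha$.

*The ground state.* At order $\lambda^j$, the equation $He^{-\sigma}=Ee^{-\sigma}$ reads

$$L_0\sigma_j+E^{(j)}=V_{j+2}-\tfrac12\sum_{k=1}^{j-1}\sum_i\omega_i\,\partial_i\sigma_k\,\partial_i\sigma_{j-k}.$$

It determines the constant $E^{(j)}$ and a unique $\sigma_j\in\mathcal P_{j+2}$ with $\sigma_j(0)=0$. Conjugation gives

$$L:=e^\sigma(H-E)e^{-\sigma}=L_0+\sum_{j\ge1}\lambda^j\sum_i\omega_i(\partial_i\sigma_j)\partial_i .$$

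*Removing the terms that leave $\mathcal P_m$.* Let $\mathcal W_j$ be the span of the monomials $x^\beta\partial^\alpha$ with $|\alpha|\ge1$ and $|\alpha|+|\beta|\le j+2$. Then $[\mathcal W_i,\mathcal W_j]\subset\mathcal W_{i+j}$, and the $j$th coefficient of $L$ lies in $\mathcal W_j$.

Call such a monomial *bad* if $|\alpha|\le m$ and $|\beta|>|\alpha|$. All other monomials preserve $\mathcal P_m$. One has

$$[L_0,x^\beta\partial^\alpha]=\omega\cdot(\beta-\alpha)\,x^\beta\partial^\alpha+\text{monomials with smaller }|\beta|-|\alpha| .$$

By (2.1), taking the bad part of $[L_0,\cdot\,]$ is an invertible triangular map on the span of the bad monomials in $\mathcal W_j$.

We seek

$$T=\exp\Big(\sum_{j\ge1}\lambda^jY_j\cdot\nabla\Big)\,\mathcal B,\qquad\mathcal B=\exp\Big(\sum_{j\ge1}\lambda^jG_j\Big),$$

where $Y_j\cdot\nabla+G_j$ lies in that span and $G_j$ collects the monomials with $|\alpha|\ge2$. The $j$th coefficient of $T^{-1}LT$ is $[L_0,Y_j\cdot\nabla+G_j]$ plus an element of $\mathcal W_j$ determined by $L$ and the earlier choices. Its bad part can therefore be removed inductively. Then $T^{-1}LT$ preserves $\mathcal P_m[[\lambda]]$.

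The first factor of $T$ is the exponential of a derivation, and $\deg Y_j\le j+1$. It is thus the substitution $f\mapsto f\circ z$ by a formal map $z$. Define $S$ by $S\circ z=\sigma+\frac12\log\det Dz$. Then $S$ has weight 2, and $\psi_P=e^{-\sigma}TP$ has both stated forms.

*Part (i).* A monomial of $G_j$ satisfies $2\le|\alpha|<|\beta|$ and $|\alpha|+|\beta|\le j+2$. Hence $j\ge3$, $|\alpha|\le j-1$, and $1\le|\beta|-|\alpha|\le j-2$. These bounds pass to products whose indices sum to $j$. Such products annihilate $\mathcal P_1$, so they contain no derivative of order below two.

*Part (ii).* Polynomial dependence is clear from the recursion. Moreover,

$$S_j=\sigma_j-x\cdot Y_j+\tfrac12\operatorname{div}Y_j+\text{terms determined by }V_3,\dots,V_{j+1}.$$

Consider a monomial $x^\beta$ of $V_{j+2}$, and put $\Omega=\omega\cdot\beta$. It contributes $x^\beta/\Omega$ to $[\sigma_j]_{j+2}$. To the $i$th component of $[Y_j]_{j+1}$ it contributes $-\omega_i\,\partial_ix^\beta/(\Omega(\Omega-2\omega_i))$. Its contribution to $[S_j]_{j+2}$ is therefore

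$$\frac1\Omega\Big(1+\sum_{l=1}^{j+2}\frac{t_l}{1-2t_l}\Big)x^\beta .$$

Here the $t_l$ list the numbers $\omega_i/\Omega$ with multiplicities $\beta_i$. They sum to 1, and by (2.1) none equals $\frac12$.

If all $t_l<\frac12$, the bracket is positive. If $t_1>\frac12$, put $\tau=1-t_1<\frac12$. The bracket then equals

$$\sum_{l\ge2}\Big(\frac{t_l}{1-2t_l}-\frac{t_l}{1-2\tau}\Big),$$

which is negative because each $t_l<\tau$ for $l\ge2$. So the multiplier never vanishes. For $j=1$, bringing it to a common denominator gives the formula for $\Gamma$.

*Part (iii).* Formally, $H\psi_P=\psi_{\mathsf AP}$, where $\mathsf A=E+T^{-1}LT$ is a series of operators on $\mathcal P_m$. Its leading term has the eigenpairs $(e_\alpha,P_\alpha)$. Let $\mathsf A_\lambda$ be its truncation after $\lambda^M$.

By Assumption 2.1, the Taylor remainder of $\lambda^{-2}V(\lambda x)$ after order $\lambda^M$ is at most $C\lambda^{M+1}|x|^{M+3}e^{C|x|}$. Hence $H_\lambda\psi_P^M=\psi^M_{\mathsf A_\lambda P}+O(\lambda^{M+1})$ in $L^2$. For $u_\alpha=(1-\Pi)\psi^M_{P_\alpha}$ with $|\alpha|\le m$, this gives

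$$\|(H_\lambda-e_\alpha)u_\alpha\|_{L^2}\le C\lambda\max_{|\beta|\le m}\|u_\beta\|_{L^2}+C\lambda^{M+1}.$$

By the spectral gap, the left side is at least $c\|u_\alpha\|_{L^2}$. Taking the maximum over $\alpha$ proves both estimates. ∎

## Bibliography

[1] Y. Saleh, *Spectral and active learning for enhanced and computationally scalable quantum molecular dynamics*, dissertation, Universität Hamburg, 2023.

[2] K. Cranmer, S. Golkar, and D. Pappadopulo, "Inferring the quantum density matrix with machine learning", arXiv:1904.05903.

[3] Y. Saleh, Á. Fernández Corral, E. Vogt, A. Iske, J. Küpper, and A. Yachmenev, "Computing excited states of molecules using normalizing flows", arXiv:2308.16468.

[4] E. Vogt, Á. Fernández Corral, Y. Saleh, and A. Yachmenev, "Transferability and interpretability of vibrational normalizing-flow coordinates", arXiv:2502.15750.

[5] K. Yagi, M. Keçeli, and S. Hirata, "Optimized coordinates for anharmonic vibrational structure theories", *J. Chem. Phys.* **137**, 204118 (2012).

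[6] Y. Saleh, "Convergence theory for Hermite approximations under adaptive coordinate transformations", arXiv:2604.16975.

[7] H. Hu and H. Yu, "Scaling optimized spectral approximations on unbounded domains: the generalized Hermite and Laguerre methods", arXiv:2602.03083.

[8] J. Stokes, B. Chen, and S. Veerapaneni, "Numerical and geometrical aspects of flow-based variational quantum Monte Carlo", arXiv:2203.14824.

[9] B. Simon, "Semiclassical analysis of low lying eigenvalues, I", *Ann. Inst. H. Poincaré A* **38**, 295–308 (1983). See also H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*, Springer, 1987, Theorem 11.1.

[10] B. Helffer and J. Sjöstrand, "Multiple wells in the semi-classical limit I", *Comm. Partial Differential Equations* **9**, 337–408 (1984).

[11] J. Sjöstrand, "Semi-excited states in nondegenerate potential wells", *Asymptotic Anal.* **6**, 29–43 (1992).

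[12] M. Bauer, E. Hartman, and E. Klassen, "The square root normal field distance and unbalanced optimal transport", *Appl. Math. Optim.* **85** (2022).

[13] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables", *Math. USSR Izv.* **7**, 345–356 (1973).

[14] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces", *Uspekhi Mat. Nauk* **14**(2), 3–86 (1959).
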